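# Minimum Channel Utilization of Ball-triggered Control for Linear Plants with Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a loop in which the sensor transmits only when the plant state lies outside a Euclidean ball of radius $d$, packets are dropped in an i.i.d. fashion, and the controller can tell a dropout from silence. The plant is linear and stabilizable, has spectral radius $r>1$, and has bounded initial state and disturbances. Let $M$ be the product of the moduli of its unstable eigenvalues. If $M<2$ and $d$ is large enough, then a finite-state controller that never reads a packet keeps the state bounded. Its peak channel utilization can be made arbitrarily close to $h^{-1}(\log_2M)$, where $h$ is the binary entropy function. With a cube in place of the ball, this fails. For i.i.d. disturbances with a bounded density and a positive dropout probability, we prove matching converses. No transmission rule that keeps the state uniformly bounded has a lower peak. If $M\ge2$, then the classical dropout condition for mean-square stabilization cannot be improved. For such disturbances, $M<2$ and success probability $q>0$, the least mean utilization is asymptotic to $\log r/(q\log d)$.

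## I. Introduction

Event-triggered sensors are meant to relieve a shared network. It is therefore natural to ask how much of the network a given triggering rule really needs, and whether a more elaborate rule would need less.

We pose this question for the architecture of Quevedo, Gupta, Ma and Yüksel [1]. Their sensor has no memory and receives no acknowledgments. It sends the state over an erasure channel whenever $|x(k)|\ge d$. The controller monitors the energy in the transmission band, and so distinguishes a lost packet from silence. For non-linear plants and a given feedback law, [1] derives sufficient stability conditions and studies channel utilization by simulation; extensions of the anytime scheme appear in [2], [3]. The conditions of [1] do not depend on $d$, and they require packets to arrive and be processed sufficiently often. Energy detection is used to switch the controller off. However, it also reveals, at every step, on which side of a sphere the state lies.

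Data-rate theory indicates how much such a bit could be worth. A freely designed encoder needs about $\log_2M$ bits per step [4], [5], and event times can carry information [6]. Closest to our question, Pearson, Hespanha and Liberzon [7] found an entropy condition that is necessary and sufficient for stabilizing a continuous-time linear plant when silence is free and all other symbols are costly. They also gave an event-based encoder that is optimal to within a constant factor. In these works the encoder is designed for the plant.

With a fixed sensor, the controller has to pose its questions by moving the state, an idea that goes back to Delchamps [8]. Casini, Garulli and Vicino [9] give conditions for bounded estimation errors when thresholds on a linear output can be tuned directly. Yuceel, Liberzon and Mitra [10] consider a one-bit ball sensor, with unknown center, and a disturbance-free controllable plant whose modes are all unstable. They obtain sufficient conditions for repeated returns to the ball and for localization. We know of no exact stabilizability threshold, or utilization limit, for the ball sensor.

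We determine both for stabilizable linear plants with bounded initial state and disturbances, when $d$ may be taken large. For $M<2$, Theorem 1 shows that the trigger bit alone keeps the state bounded, with peak utilization arbitrarily close to $U^*=h^{-1}(\log_2M)$. This is the discrete-time counterpart of the limit in [7] for arbitrary encoders. Thus a memoryless trigger that uses no plant model attains that limit, with no constant-factor loss. No condition on the number of inputs, on zeros or on relative degree is needed. The reason is geometric (Lemma 1), and the statement is false for a cube (Proposition 1). For i.i.d. disturbances with a bounded density, Theorem 2 gives the converses and Theorem 3 determines the least mean utilization as $d\to\infty$.

Two tools in the construction are borrowed. They are the Steiner potential of Liu, Paes Leme and Schneider [11], with its slab estimate, and enumerative coding [12].

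*Notation.* Logarithms have base 2, and $h(a)=-a\log a-(1-a)\log(1-a)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\mathbb B_d=\{x:|x|<d\}$. Sums of sets are Minkowski sums. The number of binary words of length $l$ with at most $i$ ones is $N(l,i)$. For $0<a<1/2$ we use the standard facts $N(l,\lfloor al\rfloor)\le2^{h(a)l}$ and $l^{-1}\log N(l,\lfloor al\rfloor)\to h(a)$.

## II. Ball-triggered Control over an Erasure Channel

Consider the plant
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad |x(0)|\le1,\quad|w(k)|\le1,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^p$. Other bounds reduce to these by scaling.

**Assumption 1 (Plant).** The pair $(A,B)$ is stabilizable, and $A$ has spectral radius $r>1$.

Let $\mathcal C$ be the reachable subspace, of dimension $\nu$. Let $\mathcal X$ be the real spectral subspace of $A$ for the eigenvalues of modulus at least one, of dimension $m$, and let $P$ be the spectral projection onto it. Stabilizability means that $\mathcal X\subseteq\mathcal C$. On $\mathcal X$, the map $A$ multiplies volume by
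$$M=\prod_i\max\{1,|\lambda_i(A)|\}>1 .$$
If $M<2$, then we define $U^*\in(0,1/2)$ by $h(U^*)=\log M$.

The sensor and channel are those of [1]. Put $s(k)=1$ if $|x(k)|\ge d$, in which case $x(k)$ is transmitted, and $s(k)=0$ otherwise. The channel outcomes $\gamma(k)\in\{0,1\}$ are i.i.d., with success probability $\Pr\{\gamma(k)=1\}=q$. The controller observes $\beta(k)$, which equals $\gamma(k)$ if $s(k)=1$ and equals $2$ otherwise. In particular, it knows $s(k)$.

A *controller* chooses $u(k)$ as a measurable function of $\beta(0),\dots,\beta(k)$, the states received so far, and a random seed. The seed may include the processor availability record, so the algorithms of [1] are covered.

A controller is *table-driven* if it is a finite-state machine with input $s(k)$ and output $u(k)$. Such a controller reads no packets and does no arithmetic on line. If table look-ups are counted among the elementary operations that are free in [1], then it is also unaffected by processor availability.

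We measure traffic by the *peak utilization*
$$U_{\rm peak}=\lim_{t\to\infty}\ \sup_{k\ge0}\ \frac1t\sum_{j=k}^{k+t-1}s(j),$$
where the limit exists by subadditivity. This is the share of the channel that must be available to the loop over long windows. The lower and upper *mean utilizations* $\underline U$ and $\overline U$ are the lower and upper limits of $t^{-1}\sum_{j<t}s(j)$.

The next assumption is used only in Sections VI and VII.

**Assumption 2 (Random disturbances).** The $w(k)$ are i.i.d. with a bounded density. The sequences $\{w\}$ and $\{\gamma\}$, the state $x(0)$ and the seed are mutually independent.

## III. Trajectories on the Trigger Sphere

The bit $s(k)$ is informative when the state is near the sphere $|x|=d$. For example, let $x(k+1)=\lambda x(k)+u(k)+w(k)$ with $1<\lambda<2$, and let $d>R=2/(2-\lambda)$. Then the input $u=(1-\lambda)d-(2s-1)\lambda R/2$ leaves $[d-R,d+R]$ invariant.

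In higher dimensions, the bit reports on the component of the state normal to the sphere. With a single input, staying on the sphere leaves at most two choices per step, so the normal cannot be selected at will. It might be orthogonal to an unstable mode, or to the input direction. We show that all such degeneracies can be avoided for arbitrarily long times.

Call $\xi_0,\xi_1,\dots$ a *trajectory* if $\xi_k\in\mathcal C$ and $\xi_{k+1}-A\xi_k\in\operatorname{range}B$. By Heymann's lemma [13], there are $F$ and $b\in\operatorname{range}B$ such that $(A+BF,b)$ is controllable on $\mathcal C$. The controller canonical form then gives an isomorphism $\Psi:\mathbb R^\nu\to\mathcal C$ such that
$$\xi_k=\Psi(\zeta_k,\dots,\zeta_{k+\nu-1})\tag{2}$$
is a trajectory for every real sequence $\zeta$.

**Lemma 1 (Trajectories avoiding subspaces).** Let $\mathcal H$ be a finite union of proper subspaces of $\mathcal C$. For every $L\ge1$ there is a trajectory $\xi_0,\dots,\xi_{L-1}$ of unit vectors, none of which lies in $\mathcal H$.

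*Proof.* Consider the $L$ equations $|\xi_k|^2=1$ in the unknown $\zeta\in\mathbb R^{L+\nu-1}$. A suitable constant sequence solves them. At this solution, the gradient of the $k$-th equation consists of one fixed non-zero $\nu$-vector, placed in positions $k,\dots,k+\nu-1$. The first non-zero entries of these gradients occupy different positions, so the gradients are independent. Near the constant sequence, the solutions therefore form a smooth manifold $Z$ of dimension $\nu-1$.

Fix $k$. The vector $\xi_k$ determines $\nu$ consecutive entries of $\zeta$. Each further entry, to the right or to the left, solves a quadratic equation with non-zero leading coefficient. Hence the map $\zeta\mapsto\xi_k$ has finite fibers on $Z$.

Suppose this map sent a non-empty open subset of $Z$ into a proper subspace. That subspace is non-zero, and its unit sphere has dimension at most $\nu-2$. So the map has rank at most $\nu-2$ on the subset. Near a point of the subset where the rank is largest, the constant rank theorem gives fibers of positive dimension, a contradiction.

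Thus, for each $k$ and each subspace in $\mathcal H$, the preimage of the subspace is closed and nowhere dense in $Z$. Finitely many such sets cannot cover $Z$. ∎

Now let $M<2$ and $U>U^*$. Pick $a$ with $U^*<a<\min\{U,1/2\}$. Choose $L$ so large that, with $i_0=\lfloor aL\rfloor$ and $T=L+2n$,
$$i_0+2n\le UT,\qquad N(L,i_0)>M^T.\tag{3}$$
Then choose an integer $J\ge m$, and afterwards $\eta>1$, such that
$$(M\eta^{m+1})^{JT}\le N(L,i_0)^{J-m+1}.\tag{4}$$

Time is divided into *blocks* of $T$ steps and *frames* of $J$ blocks. In a block starting at $k_0$, the instants $k_0+n,\dots,k_0+n+L-1$ are called *probing times*.

**Lemma 2 (Normals in general position).** There are unit vectors $\xi(k)\in\mathcal C$, defined at the probing times and periodic with period $JT$, such that:

1. within each block they form a trajectory;
2. $B^\top\xi(k)\ne0$;
3. any $m$ or fewer of the functionals $z\mapsto\xi(k)^\top A^kz$ on $\mathcal X$, taken from distinct blocks of the first frame, are linearly independent.

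*Proof.* We construct the $J$ blocks in turn. The set $\{\xi\in\mathcal C:B^\top\xi=0\}$ is a proper subspace of $\mathcal C$. Since $\mathcal X\subseteq\mathcal C$ and $A$ is invertible on $\mathcal X$, the map $\xi\mapsto\xi^\top A^k|_{\mathcal X}$ sends $\mathcal C$ onto the dual of $\mathcal X$.

Take a probing time $k$ of the new block and a set, possibly empty, of at most $m-1$ functionals from earlier blocks. The vectors $\xi$ for which $\xi^\top A^k|_{\mathcal X}$ lies in their span form a proper subspace of $\mathcal C$. Apply Lemma 1 to the union of these finitely many subspaces. ∎

## IV. The Probing Algorithm

The algorithm keeps a nominal state $\hat x(k)\in\mathcal C$ and a polytope $K(k)\subset\mathcal X$. The polytope will contain the unstable part of the error $x(k)-\hat x(k)$.

Let $D$ be the closed unit ball of $\mathcal X$, and fix orthonormal coordinates on $\mathcal X$. For a compact convex set $Y\subset\mathcal X$, let $\lceil Y\rceil$ be the convex hull of the closed unit lattice cubes that meet $Y$. Then $Y\subseteq\lceil Y\rceil\subseteq Y+\sqrt m\,D$. Put
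$$c_w=\|P\|+\sqrt m,\qquad\Delta=1+\sum_{j\ge0}\|A^j(I-P)\|.$$

The inverse of $A|_{\mathcal X}$ has spectral radius at most one. Hence some ellipsoid $E\subset\mathcal X$ centered at the origin satisfies $E\subseteq\sqrt\eta\,AE$. Dilating $E$ until $c_wD\subseteq(\eta-\sqrt\eta)AE$, we obtain
$$c_wD+E\subseteq\eta AE.\tag{5}$$

The algorithm starts from $\hat x(0)=0$ and $K(0)=\lceil\|P\|D\rceil$.

**Step 1 (Threshold).** At a probing time $k$, let $l$ be the number of probing times left in the block, including $k$. Let $i$ be $i_0$ minus the number of transmissions at earlier probing times of the block.

- If $i\ge1$, choose $\theta(k)$ so that the half-space $\{z:\xi(k)^\top z\ge\theta(k)\}$ contains the fraction $N(l-1,i-1)/N(l,i)$ of the volume of $K(k)+E$. The opposite half-space then contains the fraction $N(l-1,i)/N(l,i)$.
- If $i=0$, set $\theta(k)=\max_{z\in K(k)}\xi(k)^\top z+\Delta+1$.

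**Step 2 (Cut).** At a probing time, set
$$K^+(k)=\begin{cases}K(k)\cap\{z:\xi(k)^\top z\ge\theta(k)-\Delta\},&s(k)=1,\\ K(k)\cap\{z:\xi(k)^\top z\le\theta(k)+\Delta\},&s(k)=0.\end{cases}$$
At other times, set $K^+(k)=K(k)$.

**Step 3 (Update).** At the last probing time of a block, let $z^\circ(k)$ be the point of $K^+(k)$ nearest to the origin. At all other times, let $z^\circ(k)=0$. Set
$$\begin{aligned}K(k+1)&=\big\lceil A(K^+(k)-z^\circ(k))+\|P\|D\big\rceil,\\ \hat x(k+1)&=A(\hat x(k)+z^\circ(k))+Bu(k).\end{aligned}\tag{6}$$

**Step 4 (Input).** Choose the inputs so that $\hat x=0$ at the start of every block and, at the probing times,
$$\hat x(k)=d\,\xi(k)+\delta(k),\qquad\xi(k)^\top\delta(k)=-\theta(k).\tag{7}$$

To carry out Step 4, recall that any point of $\mathcal C$ can be steered to any other in $n$ or more steps, with inputs linear in the end points. The first threshold of a block is known at its start. The first $n$ inputs steer $\hat x$ to the value (7) with $\delta=-\theta\xi$.

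If $k$ and $k+1$ are both probing times, then $\theta(k+1)$ is known once $s(k)$ is observed. Fix $\bar u(k)$, periodic in $k$, with $B\bar u(k)=\xi(k+1)-A\xi(k)$, and apply
$$u(k)=d\,\bar u(k)+v(k),\qquad v(k)=-\frac{\theta(k+1)+\xi(k+1)^\top A\delta(k)}{|B^\top\xi(k+1)|^2}\,B^\top\xi(k+1).\tag{8}$$
Then $\delta(k+1)=A\delta(k)+Bv(k)$ satisfies (7). The last $n+1$ inputs of the block steer $\hat x+z^\circ$ to zero.

## V. Stability with the Probing Algorithm

Our Lyapunov function is the Steiner potential
$$\Phi(K)=\operatorname{vol}(K+E),$$
with volume taken in $\mathcal X$. It is monotone and translation invariant. Put $R_E=\max_{z\in E}|z|$ and
$$\omega_0=2^Lm(\Delta+R_E)/(\eta-1).$$
The *width* of $K$ along $\xi$ is $\max_{z\in K}\xi^\top z-\min_{z\in K}\xi^\top z$. Part 2 of the next lemma adapts [11, Lemma 2.1].

**Lemma 3 (One-step bounds).** Let $K\subset\mathcal X$ be non-empty, compact and convex.

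1. $\Phi(\lceil AK+\|P\|D\rceil)\le M\eta^m\Phi(K)$.
2. Suppose that $K$ has width at least $\omega_0$ along a unit vector $\xi$, and that $\{\xi^\top z\ge\theta\}$ contains a fraction $\pi\ge2^{-L}$ of the volume of $K+E$. Then $\Phi(K\cap\{\xi^\top z\ge\theta-\Delta\})\le\eta\pi\,\Phi(K)$.

*Proof.* By (5), the left side in part 1 is at most $M\operatorname{vol}(K+\eta E)$. By convexity, $K+\eta E$ lies in a translate of $\eta(K+E)$.

For part 2, the body $K+E$ contains the two cones that join any section $\{\xi^\top z=\text{const}\}$ to points where $\xi^\top z$ is extremal. Hence, for $z$ uniform on $K+E$, the density of $\xi^\top z$ is at most $m/\omega_0$. The sum of the cut set and $E$ lies in $(K+E)\cap\{\xi^\top z\ge\theta-\Delta-R_E\}$. Its volume fraction is therefore at most $\pi+m(\Delta+R_E)/\omega_0\le\eta\pi$. ∎

The recursion for $K(k)$ is driven by the bits $s(k)$ and does not otherwise involve $d$.

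**Lemma 4 (Bounded uncertainty).** There is a constant $R$ such that, for every binary sequence $s$, we have $K(k)\subseteq RD$ for as long as the cuts are non-empty.

*Proof.* Call a block *wide* if, at each of its probing times, $K(k)$ has width at least $\omega_0$ along $\xi(k)$. In a wide block, each cut multiplies $\Phi$ by at most
$$\eta\,N(l-1,i-s(k))/N(l,i).$$
For $i\ge1$ this follows from Lemma 3, applied to $(\xi,\theta)$ or to $(-\xi,-\theta)$. For $i=0$, a non-empty cut requires $s(k)=0$, and the ratio of the counts is one. The product telescopes, so the cuts of a wide block multiply $\Phi$ by at most $\eta^L/N(L,i_0)$. No cut increases $\Phi$.

Consider a frame and, using periodicity, label its times $0,\dots,JT-1$. If at least $J-m+1$ of its blocks are wide, then Lemma 3 and (4) give $\Phi(K(JT))\le\Phi(K(0))$.

Otherwise there are probing times $k_1,\dots,k_m$, in distinct blocks, at which the width is below $\omega_0$. By (6), every point of $K(k+1)$ is within $c_w$ of $A(z-z^\circ(k))$ for some $z\in K(k)$. Trace two points of $K(JT)$ back in this way, and let $y_k$ be the difference of the resulting sequences. Then
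$$|y_{k+1}-Ay_k|\le2c_w,\qquad|\xi(k_j)^\top y_{k_j}|<\omega_0.$$
Consequently the $m$ numbers $\xi(k_j)^\top A^{k_j}y_0$ are bounded by a constant. By Lemma 2, so is $y_0$, and hence so is $y_{JT}$. There are finitely many choices of $k_1,\dots,k_m$. Thus in this case the diameter of $K(JT)$, and with it $\Phi(K(JT))$, is bounded by a constant that does not depend on $K(0)$.

The two cases show that $\Phi$ is uniformly bounded at the starts of frames. Since $K+E$ contains the sum of $E$ and a longest segment of $K$, the diameter of $K$ is at most a constant times $\Phi(K)$. By Step 3, $K$ contains the origin at the start of each block. So $K$ is uniformly bounded at the starts of frames. Finally, $K(k)\subseteq R'D$ implies $K(k+1)\subseteq(2\|A\|R'+c_w)D$, which covers the times within a frame. ∎

**Theorem 1 (Stability from the trigger alone).** Suppose that Assumption 1 holds and $M<2$, and let $U>U^*$. There are constants $d_0,C_0$ such that, for every $d\ge d_0$, the probing algorithm gives
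$$|x(k)|+|u(k)|\le C_0d,\qquad\sum_{j=k}^{k+t-1}s(j)\le Ut+C_0\tag{9}$$
for all $k,t\ge0$, all initial states and disturbances allowed in (1), and all channel outcomes. In particular, $U_{\rm peak}\le U$. The algorithm is table-driven, and its number of states does not depend on $d$.

*Proof.* The error $e=x-\hat x$ obeys
$$e(k+1)=A(e(k)-z^\circ(k))+w(k).\tag{10}$$
As $z^\circ(k)\in\mathcal X$, we have $|(I-P)e(k)|\le\Delta-1$.

We prove by induction that $Pe(k)\in K(k)$ and that all earlier cuts are non-empty. This holds for $k=0$. Suppose it holds at a probing time $k$. Lemma 4 bounds $e(k)$ and all thresholds so far. Since (8) is iterated fewer than $L$ times in a block, it also bounds $\delta(k)$. Thus $y=\delta(k)+e(k)$ satisfies $|y|\le R_1$, with $R_1$ independent of $k$ and $d$. Set $d_0=\max\{1,R_1^2/2\}$.

From $x(k)=d\,\xi(k)+y$ and $\xi(k)^\top x\le|x|\le(|x|^2+d^2)/(2d)$ we get
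$$0\le|x(k)|-d-\xi(k)^\top y\le|y|^2/(2d)\le1 .$$
Together with (7), this yields
$$\Big|\,\big(|x(k)|-d\big)-\big(\xi(k)^\top Pe(k)-\theta(k)\big)\Big|\le\Delta.\tag{11}$$
Hence $Pe(k)\in K^+(k)$, which is also true at non-probing times. Now (6) and (10) give $Pe(k+1)\in K(k+1)$, and the induction is complete.

When $i=0$, (11) gives $|x(k)|\le d-1$, so the sensor is silent. A block therefore contains at most $i_0+2n\le UT$ transmissions. A window consists of complete blocks and at most two partial ones, which proves the second bound in (9). The first holds because $e$, $\delta$ and $z^\circ$ are bounded independently of $d$, so that Step 4 produces $\hat x$ and $u$ of order $d$.

At the start of a block, $\hat x=0$ and $K$ is a lattice polytope in $RD$. There are finitely many of these. This polytope, the position in the frame and the bits seen in the current block determine the input and the next polytope. They form the state of the required machine. ∎

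The design scales. If the machine built for radius $d_0$ has its outputs multiplied by $d/d_0$, then (9) holds at radius $d$ whenever $|x(0)|\le d/d_0$ and $|w(k)|\le d/d_0$. We call this the *scaled machine*.

By induction on $k$, for $d\ge2d_0$ the scaled machine also achieves (9) for any non-linear plant $x(k+1)=f(x(k),u(k))$ that satisfies
$$|f(x,u)-Ax-Bu|\le1+\frac{|x|+|u|}{2C_0d_0}.$$
So an exact model is not required.

## VI. Limits for Arbitrary Controllers

Let Assumptions 1 and 2 hold, and fix a controller and a time $\tau$. Let $\Pr_\tau$ denote probability conditioned on the seed, $x(0)$, the disturbances before $\tau$ and the channel outcomes up to $\tau$.

The *blind continuation* from $\tau$ is the loop with the same disturbances in which every packet after $\tau$ is lost. For $t\ge1$, denote its state at time $\tau+t$ by $x_t$, and its word $(s(\tau+1),\dots,s(\tau+t-1))$ by $V_t$. Under $\Pr_\tau$, its inputs up to time $\tau+t-1$ are functions of $V_t$. Hence, for some function $a_t$,
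$$x_t=a_t(V_t)+\sum_{j=0}^{t-1}A^{t-1-j}w(\tau+j).\tag{12}$$
The same applies when $\tau$ is a finite stopping time.

The next bound is the usual volume count; compare [4], [7].

**Lemma 5 (Counting bound).** There is a constant $c_0$, depending only on $A$ and the law of $w$, such that for every set $\mathcal V$ of words and every $R>0$,
$$\Pr\nolimits_\tau\{V_t\in\mathcal V,\ |x_t|\le R\}\le c_0\,\#\mathcal V\,\min\{R^mM^{-t},\,Rr^{-t}\}.$$

*Proof.* Fix a word in (12), and all disturbances except $w(\tau)$. The condition $|x_t|\le R$ confines $Pw(\tau)$ to a set of volume $O(R^mM^{-t})$.

Let $\ell$ be a unit left eigenvector for an eigenvalue of modulus $r$, with its phase chosen so that $\operatorname{Re}\ell\ne0$. The same condition confines $\operatorname{Re}\ell^*w(\tau)$ to an interval of length $2Rr^{1-t}$.

Both random variables have bounded densities, because $w$ has a bounded density and bounded support. Summing over the words gives the claim. ∎

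To include the boundary case $M=2$, we use an entropy-power recursion of the kind used in [5].

**Lemma 6 (Escape).** Let $M\ge2$. There are $t_0$ and $\pi_0>0$, independent of $\tau$ and of the controller, such that with $\Pr_\tau$-probability at least $\pi_0$ the blind continuation has $s(k)=1$ for all $k\ge\tau+t_0$.

*Proof.* Write $\mathsf H$ for differential entropy under $\Pr_\tau$. Put $z_t=Px_t$ and $H_t=\mathsf H(z_t\mid V_t)$. Then $H_1=\mathsf H(Pw(\tau))$ is finite. One more bit lowers entropy by at most one, so $\mathsf H(z_t\mid V_{t+1})\ge H_t-1$.

Given $V_{t+1}$, the vector $z_{t+1}$ is the sum of $Az_t$, a constant, and the independent vector $Pw(\tau+t)$. The entropy power inequality [14] states that $2^{2\mathsf H/m}$ is superadditive for independent summands in $\mathbb R^m$. Its conditional form, which follows by Jensen's inequality, gives
$$2^{2H_{t+1}/m}\ge(M/2)^{2/m}\,2^{2H_t/m}+2^{2H_1/m}.$$
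Therefore $H_t\ge H_1+\frac m2\log t$.

Let $\mathcal G$ be the event that $s(k)=1$ for all $k\ge\tau+t$, and put $w^+=(w(\tau+t),w(\tau+t+1),\dots)$. Suppose the first silence from time $\tau+t$ on occurs at $\tau+t+j$. Then $A^jz_t+b_j\in P\mathbb B_d$, where $b_j$ is determined by $w^+$ and by the word $V_t$ followed by $j$ ones. Outside $\mathcal G$, the vector $z_t$ thus lies in a set that is determined by $(V_t,w^+)$ and has volume at most
$$\sum_{j\ge0}M^{-j}\operatorname{vol}(P\mathbb B_d)\le v:=\max\{1,2\operatorname{vol}(P\mathbb B_d)\}.$$

In any case, given $V_t$, (12) confines $z_t$ to a ball whose volume $v_t\ge2$ depends only on $A$ and $t$. Since $w^+$ is independent of $(z_t,V_t)$, conditioning further on the indicator of $\mathcal G$ gives
$$H_t=\mathsf H(z_t\mid V_t,w^+)\le1+\log v+\Pr\nolimits_\tau(\mathcal G)\log v_t.$$
Choose $t_0$ with $H_1+\frac m2\log t_0\ge2+\log v$, and take $\pi_0=1/\log v_{t_0}$. ∎

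**Theorem 2 (Converse).** Suppose that Assumptions 1 and 2 hold, $q<1$ and $d>0$.

1. If $M<2$, then every controller has $U_{\rm peak}\ge U^*$ almost surely. The same holds with any other causal transmission rule, provided that $|x(k)|$ is almost surely bounded by a constant.
2. If $M\ge2$, then every controller has $U_{\rm peak}=1$ and $\sup_k|x(k)|=\infty$ almost surely. With unrestricted processing, a controller with $\sup_k\mathbf E|x(k)|^2<\infty$ exists if and only if $(1-q)r^2<1$.

*Proof.* We first show how to pass from blind continuations to the actual loop. Fix $t$. Suppose that some property of the first $t$ steps of the blind continuation has $\Pr_\tau$-probability at least $\pi>0$, for every $\tau$. Independently of that continuation, $\gamma(\tau+1)=\dots=\gamma(\tau+t)=0$ with probability $(1-q)^t$, and then the actual loop follows it. Taking $\tau=0,t,2t,\dots$, we see that almost surely some window of the actual loop has the property.

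*Part 1.* Let $0<U<U^*$. By Lemma 5, the probability that $|x_j|<d$ while $V_j$ has at most $U(j-1)$ ones is at most $c_0d^m(2^{h(U)}/M)^j$. Choose $j_0$ so that these bounds sum to at most $1/2$ over $j\ge j_0$.

Suppose none of these events occurs for $j\ge j_0$, and consider the last silent step $j\le t$. If $j\ge j_0$, then the first $t$ steps contain at least $U(j-1)+t-j$ transmissions. If $j<j_0$, or if there is no silent step, they contain at least $t-j_0$. In all cases there are at least $Ut-j_0$. Hence, almost surely, for every $t$ some window of length $t$ contains $Ut-j_0$ or more transmissions. Let $U$ increase to $U^*$ along a sequence.

The proof of Lemma 5 does not use the transmission rule. For any rule with $|x(k)|\le R$, it shows that $V_t$ has at most $U(t-1)$ ones with probability at most $c_0R^m(2^{h(U)}/M)^t$. This tends to zero, and we conclude as before.

*Part 2.* Lemma 6 gives $U_{\rm peak}=1$. On the event in that lemma, $V_t$ belongs to a fixed set of at most $2^{t_0}$ words. With $c=\pi_0/(2^{t_0+1}c_0)$, Lemma 5 yields
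$$\Pr\nolimits_\tau\{|x_t|>c\,r^t\}\ge\pi_0/2,\qquad t\ge1.\tag{13}$$
So the state is almost surely unbounded.

For $t=1,\dots,k$, the events $\{\gamma(k-t)=1,\ \gamma(k-t+1)=\dots=\gamma(k-1)=0\}$ are disjoint. Applying (13) with $\tau=k-t$ gives
$$\mathbf E|x(k)|^2\ge\frac{\pi_0c^2}2\sum_{t=1}^kq(1-q)^{t-1}r^{2t}.$$
This diverges if $q>0$ and $(1-q)r^2\ge1$. If $q=0$, use (13) with $\tau=0$.

Sufficiency follows from the classical predictor argument; compare [15]. Let $u=F\tilde x$ with $A+BF$ Schur stable. Set $\tilde x(k)=x(k)$ if $\beta(k)=1$, and $\tilde x(k)=0$ if $\beta(k)=2$. If $\beta(k)=0$, propagate $\tilde x$ by the model, with initial value zero.

Choose $r_2>r$ with $(1-q)r_2^2<1$. A current run of exactly $j$ dropouts has probability at most $(1-q)^j$ and leaves an estimation error of order $(d+1)r_2^j$. The error, and hence the state, is bounded in mean square. ∎

Thus, when $d$ may be chosen freely, the critical dropout probability for mean-square stabilization is $1$ for $M<2$ and $r^{-2}$ for $M\ge2$. The trigger bit either replaces the packets entirely or leaves the classical threshold unchanged.

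## VII. Mean Channel Utilization

The peak is set by bursts of dropouts, and its optimal value is the same for all $q<1$. The mean does benefit from received packets. The two optima can be approached together.

**Theorem 3 (Mean utilization).** Suppose that Assumptions 1 and 2 hold, $q>0$ and $\varepsilon>0$.

1. For all sufficiently large $d$, every controller satisfies, almost surely,
$$\underline U\ge(1-\varepsilon)\frac{\log r}{q\log d}.$$
2. Let $M<2$ and $U>U^*$. There is a constant $C_1$ such that, for all sufficiently large $d$, some controller with unrestricted processing satisfies, almost surely,
$$\sup_k|x(k)|\le C_1d,\qquad U_{\rm peak}\le U,\qquad\overline U\le(1+\varepsilon)\frac{\log r}{q\log d}.$$

*Proof.* We attach the i.i.d. channel outcomes to successive transmissions instead of time steps. This does not change the law of the loop. The constants below do not depend on $d\ge1$.

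*Part 1.* Let $\tau_0=0$, and let $\tau_{i+1}$ be the first reception after $\tau_i$. It is the time of the $g_i$-th transmission of the blind continuation from $\tau_i$. The $g_i$ are i.i.d. geometric with mean $1/q$, and $g_i$ is independent of the past and of that continuation.

Suppose that $g_i=g$ and $\tau_{i+1}-\tau_i>t\ge g$. Then $|x_j|<d$ for some $j\in\{t-g+1,\dots,t\}$, and $V_j$ is one of at most $t^{g-1}$ words with fewer than $g$ ones. Fix $r_1\in(1,r)$. Lemma 5 gives
$$\Pr\nolimits_{\tau_i}\{\tau_{i+1}-\tau_i>t\mid g_i=g\}\le c_0d\,(rt)^gr^{-t}\le d\,(c_1g)^gr_1^{-t}.$$
The last step follows by maximizing $t^g(r_1/r)^t$ over $t$. Taking $c_1\ge r$ makes the final bound valid for $t<g$ too.

Hence the $\tau_i$ are finite. Their increments have conditional mean at most $\log d/\log r_1+c_2$ and, for fixed $d$, bounded conditional second moments. The strong law for martingale differences gives
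$$\limsup_i\tau_i/i\le\log d/\log r_1+c_2 .$$
At least $g_0+\dots+g_{i-1}\sim i/q$ transmissions occur by time $\tau_i$. Choosing $r_1$ close to $r$ proves the claim.

*Part 2.* We first construct a maneuver that causes exactly one transmission. In (2), let $\zeta$ be supported on $\nu$ consecutive indices. The $2\nu-1$ squared norms that do not vanish identically are positive definite forms in pairwise different sets of variables. For generic $\zeta$ their values are distinct. After scaling, we obtain a trajectory $\chi(0),\dots,\chi(2\nu)$ from zero to zero in which one norm exceeds one and all others are below one. A *poll* applies the inputs that generate $d\chi$.

Fix $U'\in(U^*,U)$, and let $T,d_0,C_0$ belong to the machine of Theorem 1 for $U'$. Fix an integer $Q\ge1$ and a number $r_2>r$. The controller repeats the following cycle.

- (a) Apply zero input for $t_d$ steps, with $t_d$ specified below.
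- (b) Perform complete polls until a packet has arrived or $Q$ polls have been made.
- (c) If no packet has arrived, run the scaled machine to the end of the first block in which one does.
- (d) From the latest packet, form the model prediction $\tilde x$ of the current state. Apply $n$ inputs, linear in $\tilde x$, whose contribution to the resulting state is $-A^nP\tilde x$.

The inputs of a poll, of a block of the machine, and of (d) each make a final contribution to the state that lies in $\mathcal X$. For a block this follows from (6), since $\hat x=0$ at both ends. So $|(I-P)x|\le\Delta$ at the end of every cycle. The packet used in (d) is at most $T$ steps old, so $Px$ is then bounded by a constant as well. Every cycle therefore starts with $|x|\le c_3$.

At step $t$ of a cycle, during (a) and (b), the state differs from its nominal value, zero or $d\chi$, by at most $c_4r_2^t$. Let $t_d$ be the largest integer with $c_4r_2^{t_d+2\nu Q}\le\mu d$, where $\mu>0$ is a small constant. Then $t_d=\log d/\log r_2+O(1)$. For $\mu$ small enough and $d$ large:

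- phase (a) is silent, and each poll causes exactly one transmission;
- phase (c) starts from $|x|\le d/d_0$, as the scaled machine requires;
- phase (d) is silent when it directly follows (b), since the state there is at most a constant times $\mu d+1$.

In all phases $|x|\le C_1d$. A window of length $t$ meets at most $t/t_d+2$ cycles. Each contributes at most $U'$ times its overlap with the window, plus $C_0+Q+n$, transmissions. So $U_{\rm peak}\le U'+(C_0+Q+n)/t_d\le U$ for large $d$.

If the first packet received in a cycle is its $g$-th transmission, then the cycle has at most $g+(T+n)1_{\{g>Q\}}$ transmissions. These numbers $g$ are i.i.d. geometric. A cycle that never ends has finitely many transmissions, in which case $\overline U=0$. Otherwise, the strong law gives
$$\overline U\le\frac{1/q+(T+n)(1-q)^Q}{t_d}.$$
Take $Q$ large and $r_2$ close to $r$. ∎

## VIII. Examples

The limit $U^*$ takes the following approximate values.

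| $M$ | 1.1 | 1.2 | $\sqrt2$ | 1.5 | 1.9 |
|---|---|---|---|---|---|
| $U^*$ | 0.019 | 0.045 | 0.110 | 0.140 | 0.341 |

Consider a scalar plant with pole $1.5$. With a quadratic Lyapunov function, both stability conditions of [1] require that a transmission be received and processed with probability greater than $5/9$. Those conditions hold for every $d$ and allow unbounded initial states. For bounded data and large $d$, Theorem 1 needs no received packet and keeps the peak utilization below 15%.

Next, we delay the input. For $n\ge2$ and $\lambda>1$, let
$$x_1(k+1)=\lambda x_1(k)+x_2(k),\qquad x_j(k+1)=x_{j+1}(k)\ \ (1<j<n),\qquad x_n(k+1)=u(k).\tag{14}$$
This plant is controllable and has $M=\lambda$. With a cubic trigger, the controller faces a search with delayed answers, which is known to be slower than bisection [16].

**Proposition 1 (Failure of the cube).** Let the sensor transmit when $\max_j|x_j(k)|\ge d$, and suppose that $\lambda^n>2n+1$. For every $d$ and every deterministic controller that uses only the bits $s$, the state of (14) is unbounded for almost every initial state $(\zeta,0,\dots,0)$ with $\zeta\in[-1,1]$.

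*Proof.* Fix the word $s(0),\dots,s(k-1)$. It determines the inputs up to time $k-1$. Hence $x_1(k+j)=\lambda^{k+j}\zeta+\text{const}$ for $0\le j<n$. The $2n$ conditions $x_1(k+j)\ge d$ and $x_1(k+j)\le-d$ are monotone in $\zeta$, so they have at most $2n+1$ joint outcomes. The other coordinates are past inputs or zero. Each outcome therefore determines $s(k),\dots,s(k+n-1)$ recursively.

So at most $(2n+1)^i$ words of length $in$ occur. For each, the condition $|x_1(in)|\le R$ confines $\zeta$ to an interval of length $2R\lambda^{-in}$. The total length tends to zero as $i\to\infty$, for every $R$. ∎

For $\lambda=1.5$ and $n=7$, the bit of a cubic trigger cannot stabilize (14), whatever the size of the cube. The bit of a large ball does so with peak utilization below 15%, for every $n$. Curvature enters through Lemma 1, whose proof relies on a line meeting the sphere in at most two points.

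## IX. Conclusions

For stabilizable linear plants with bounded data and $M<2$, the memoryless trigger of [1] approaches, as its radius grows, the least peak channel utilization of any transmission rule. A look-up table that ignores all packets suffices. Under the stochastic assumptions above, the same bit leaves the classical dropout threshold unchanged for $M\ge2$. For $M<2$, the least mean utilization is governed by the spectral radius and the success probability.

We have not estimated $d_0$, $C_0$ or the size of the table, which may all be large. The results also rely on error-free energy detection. Open problems include the optimal utilization at a prescribed radius, the effect of detection errors, and plants that are far from linear.

## References

[1] D. E. Quevedo, V. Gupta, W.-J. Ma, and S. Yüksel, "Stochastic stability of event-triggered anytime control," arXiv:1312.2390, 2013.

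[2] T. V. Dang, K. V. Ling, and D. E. Quevedo, "Stability analysis of event-triggered anytime control with multiple control laws," arXiv:1804.07876, 2018.

[3] W. Liu, D. E. Quevedo, Y. Li, and B. Vucetic, "Anytime control under practical communication model," arXiv:2012.00962, 2020.

[4] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Contr.*, vol. 49, pp. 1056–1068, 2004.

[5] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, pp. 413–436, 2004.

[6] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594, 2016.

[7] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Automat. Contr.*, vol. 62, pp. 2286–2301, 2017.

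[8] D. F. Delchamps, "Extracting state information from a quantized output record," *Syst. Contr. Lett.*, vol. 13, pp. 365–372, 1989.

[9] M. Casini, A. Garulli, and A. Vicino, "Adaptive threshold selection for set membership state estimation with quantized measurements," *IEEE Trans. Automat. Contr.*, vol. 70, pp. 5736–5749, 2025.

[10] E. Yuceel, D. Liberzon, and S. Mitra, "Active localization of unstable systems with coarse information," arXiv:2602.06191, 2026.

[11] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," arXiv:2003.01703, 2020.

[12] T. M. Cover, "Enumerative source encoding," *IEEE Trans. Inform. Theory*, vol. 19, pp. 73–77, 1973.

[13] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Automat. Contr.*, vol. 13, pp. 748–749, 1968.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

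[15] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, pp. 163–187, 2007.

[16] A. Ambainis, S. A. Bloch, and D. L. Schweizer, "Delayed binary search, or playing twenty questions with a procrastinator," *Algorithmica*, vol. 32, pp. 641–651, 2002.
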